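\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Short Proof of the Mirror Flow Theorem\\ for Deep Diagonal Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on the layers of a Deep Diagonal Linear Network moves their product along a mirror flow, provided that each coordinate has a unique initial weight of smallest magnitude. Labarri\`ere, Molinari, Rosasco, Vega and Villa deduced this theorem from the theory of commuting parameterizations. We prove it in a few lines of calculus. Each coordinate has a polynomial $p$, fixed at initialization, whose value along the flow is the square of the effective parameter and whose derivative is the factor multiplying the gradient. The entropy is then obtained by integrating $1/p'(p^{-1}(x^2))$ twice. The same identities give the sublinear rate for convex losses and the exponential rate under a Polyak--\L{}ojasiewicz condition, with the original constants.
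\end{abstract}

\section{Introduction}

The way a model is parameterized affects both the speed of gradient methods and the solution they select. This effect is well understood when the reparameterized gradient flow is a mirror flow in the original variable, since one convex function, the entropy, then describes the geometry of training. Two-layer Diagonal Linear Networks are the standard example, and their entropy is known in closed form \citep{woodworth,azulay}.

\citet{source} study the deep model
\[
\theta=u^1\odot\dots\odot u^L,\qquad u^j\in\R^d .
\]
Their main result (Theorem~1 there) states that $\theta$ follows a mirror flow under a generic condition on the initialization, and bounds the suboptimality by a Bregman divergence divided by $t$. The entropy comes from a general existence theorem of \citet{li}, and they ask whether it can be made explicit.

This paper gives a direct proof, which is contained in Sections~\ref{sec:flow} and~\ref{sec:mirror}. Our contributions are the following.
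\begin{itemize}
\item We reduce the dynamics of each coordinate to two identities, $\theta_i^2=p_i(s_i)$ and $\dot\theta_i=-p_i'(s_i)\,\partial_i\cL(\theta)$, where $\cL$ is the loss and $p_i$ is a polynomial. Only squares of weights enter, so there is no need to reorder the layers or follow their signs.
\item We read the entropy off these identities. This proves the theorem for every depth and every initialization that it covers, with a formula for the entropy.
\item We recover the exponential rate of \citet[Theorem~2]{source}, whose constant turns out to be $\min_i p_i'(0)$.
\end{itemize}

\subsection{Related works}

\paragraph{Commuting parameterizations} The proof of \citet{source} introduces a manifold of admissible weights, checks that the product map is regular and commuting on it, and checks a condition on the domains of the associated flows. The Legendre function is then supplied by \citet{li}, whose construction rests on the theory of commuting vector fields. That theorem applies far beyond diagonal networks. We use neither it nor these verifications.

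\paragraph{Reduction to one layer} A more concrete route expresses all the layers through one of them. \citet{yun} obtain the implicit bias when one layer starts at zero and the others are equal. \citet{jacobs} derive separable mirror flows from balance equations, also for steepest descent, when one layer has a common imbalance with all the others. For general initializations, \citet{source} write a closed equation for the smallest layer. \citet{zhao} separate variables in this equation in order to study vanishing initializations. Their integral is the derivative of the entropy in another variable (see Appendix~\ref{app:formula}), and this is the closest computation that we know. We compare the two routes after the proof of Theorem~\ref{thm:main}.

\paragraph{Conservation laws and intrinsic dynamics} The conservation of differences of squared weights is classical \citep{saxe,du,marcotte23}. The idea of recovering the scales of the layers, and hence the tangent kernel, from these differences and the end-to-end map appears in \citet{kohn} and \citet{achour} for linear convolutional networks. It is developed in general by \citet{marcotte25}, who work out the two-layer scalar case by solving a quadratic equation. Our argument applies this idea. What makes it short at every depth is that the kernel is the derivative of the polynomial being inverted, so a single inequality gives both the inversion and the convexity of the entropy.

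\paragraph{Mirror flows} Finding an entropy by identifying its Hessian with the inverse kernel is a standard method \citep{amid,azulay}. The Lyapunov argument that we use for the $1/t$ rate is also standard; see \citet{alvarez} and \citet{krichene}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product and $\partial_i$ for the $i$-th partial derivative. A convex function is \emph{Legendre} if it is differentiable and strictly convex on the interior of its domain and the norm of its gradient diverges at the boundary of that domain \citep[Definition~3.8]{li}. For a function that is finite on all of $\R^d$, the last condition is empty. The Bregman divergence of such a function $\cQ$ is
\[
D_\cQ(z,\theta)=\cQ(z)-\cQ(\theta)-\langle\nabla\cQ(\theta),z-\theta\rangle\geqslant0 .
\]

\section{Deep Diagonal Linear Networks}

Let $L\geqslant2$ and let $\cL:\R^d\to\R$ be differentiable. Throughout, $(u^j(t))_{j\in[L]}$, $t\geqslant0$, is any solution of the gradient flow of $\cL(u^1\odot\dots\odot u^L)$. In coordinates,
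\begin{equation}\label{eq:gf}
\dot u_i^j=-\partial_i\cL(\theta)\prod_{k\neq j}u_i^k,\qquad \theta_i=\prod_{k=1}^Lu_i^k,\qquad i\in[d],\ j\in[L].
\end{equation}
We first establish two identities along this flow, then deduce the main theorem and the exponential rate.

\subsection{On the squares of the weights}\label{sec:flow}

For each $i\in[d]$, the initialization determines the gaps $\delta_i^j$ and the polynomial $p_i$ given by
\[
\delta_i^j=u_i^j(0)^2-\min_{k\in[L]}u_i^k(0)^2\geqslant0,\qquad p_i(s)=\prod_{j=1}^L\bigl(s+\delta_i^j\bigr).
\]

\begin{proposition}\label{prop:id}
Let $s_i(t)=\min_{k\in[L]}u_i^k(t)^2\geqslant0$. At all times,
\begin{equation}\label{eq:id}
\theta_i^2=p_i(s_i)\qquad\text{and}\qquad\dot\theta_i=-p_i'(s_i)\,\partial_i\cL(\theta).
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
By \eqref{eq:gf}, $\frac{d}{dt}(u_i^j)^2=-2\theta_i\,\partial_i\cL(\theta)$, which does not depend on $j$. Between times $0$ and $t$, the $L$ squares therefore change by the same amount, and so does their minimum. Hence $(u_i^j)^2=s_i+\delta_i^j$. Multiplying over $j$ gives the first identity. The product rule gives the second:
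\[
\dot\theta_i=\sum_{j=1}^L\dot u_i^j\prod_{k\neq j}u_i^k
=-\partial_i\cL(\theta)\sum_{j=1}^L\prod_{k\neq j}\bigl(s_i+\delta_i^k\bigr)
=-p_i'(s_i)\,\partial_i\cL(\theta).
\]
\qed

\medskip
The assumption of \citet{source} on the initialization is:
\begin{equation}\tag{$\mathcal A$}\label{eq:A}
\text{for each $i\in[d]$, exactly one index $k\in[L]$ minimizes $|u_i^k(0)|$.}
\end{equation}
It says that exactly one of $\delta_i^1,\dots,\delta_i^L$ is zero. Thus $p_i(0)=0$, and $p_i'(0)$ is the product of the $L-1$ positive gaps. Since $p_i$ has nonnegative coefficients,
\begin{equation}\label{eq:pos}
p_i'(s)\geqslant p_i'(0)>0\qquad\text{for all }s\geqslant0 .
\end{equation}
In particular, $p_i$ is an increasing bijection of $[0,\infty)$ onto itself, with a continuous inverse $p_i^{-1}$.

\subsection{Mirror Flow with an explicit entropy}\label{sec:mirror}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}, and define $\cQ:\R^d\to\R$ by
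\begin{equation}\label{eq:Q}
\cQ(\theta)=\sum_{i=1}^dq_i(\theta_i),\qquad q_i''(x)=\frac{1}{p_i'\bigl(p_i^{-1}(x^2)\bigr)},\qquad q_i(0)=q_i'(0)=0 .
\end{equation}
Then $\cQ$ is a convex Legendre function, depending only on the initialization, and
\begin{equation}\label{eq:mf}
\forall t\geqslant0,\qquad\frac{d}{dt}\nabla\cQ(\theta(t))+\nabla\cL(\theta(t))=0 .
\end{equation}
Moreover, let $\theta^*$ be a minimizer of $\cL$ and $\cL^*=\cL(\theta^*)$. If $\cL$ is convex, or more generally if
\begin{equation}\label{eq:cvx}
\langle\nabla\cL(\theta),\theta^*-\theta\rangle\leqslant\cL^*-\cL(\theta)
\end{equation}
along the trajectory, then
\begin{equation}\label{eq:rate}
\forall t>0,\qquad\cL(\theta(t))-\cL^*\leqslant\frac{D_\cQ(\theta^*,\theta(0))}{t}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.}
By \eqref{eq:pos}, the function prescribed for $q_i''$ is continuous and positive on $\R$. So $\cQ$ is finite, $C^2$ and strictly convex on $\R^d$, hence Legendre. The first identity in \eqref{eq:id} gives $p_i^{-1}(\theta_i^2)=s_i$, and the second then gives \eqref{eq:mf}:
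\[
\frac{d}{dt}q_i'(\theta_i)=\frac{\dot\theta_i}{p_i'(s_i)}=-\partial_i\cL(\theta).
\]
For the rate, \eqref{eq:id} and \eqref{eq:pos} show that
\begin{equation}\label{eq:descent}
\frac{d}{dt}\cL(\theta)=-\sum_{i=1}^dp_i'(s_i)\bigl(\partial_i\cL(\theta)\bigr)^2\leqslant0,
\end{equation}
while \eqref{eq:mf} and \eqref{eq:cvx} show that
\[
\frac{d}{dt}D_\cQ(\theta^*,\theta)=-\Bigl\langle\frac{d}{dt}\nabla\cQ(\theta),\theta^*-\theta\Bigr\rangle
=\langle\nabla\cL(\theta),\theta^*-\theta\rangle\leqslant\cL^*-\cL(\theta).
\]
Hence $E(t)=t\,(\cL(\theta(t))-\cL^*)+D_\cQ(\theta^*,\theta(t))$ has a nonpositive derivative, and
\[
t\,(\cL(\theta(t))-\cL^*)\leqslant E(t)\leqslant E(0)=D_\cQ(\theta^*,\theta(0)).
\]
\qed

\paragraph{The role of convexity} The mirror flow \eqref{eq:mf} holds for every differentiable loss. For the rate, the statement in \citet{source} leaves convexity implicit, but the proof in their Appendix~A.4 uses exactly \eqref{eq:cvx}. Some such hypothesis is necessary. Take $d=1$, $\cL(\theta)=(\theta^2-1)^2$, $u^1(0)=0$ and $u^j(0)=1$ for $j\geqslant2$. Then \eqref{eq:A} holds and the flow is stationary, so $\cL(\theta(t))-\cL^*=1$ for all $t$ and no bound of the form $C/t$ is possible.

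\paragraph{Comparison with the reduction to one layer} The separation of variables in \citet{zhao} can also be completed into a proof of \eqref{eq:mf}. One singles out the smallest weight $v$, proves that the other weights never vanish, and writes them as signed square roots in $v$. One then integrates the equation for $v$, shows that $v\mapsto\theta_i$ is a bijection, and composes its inverse with the integral, matching the signs so that the result is increasing. These steps reconstruct the weights from $\theta$, which the theorem does not require. The proof above recovers only the number $s_i$, and all that it needs for this is \eqref{eq:pos}.

\subsection{Convergence guarantees}

The second theorem of \citet{source} follows from the same two inequalities, \eqref{eq:pos} and \eqref{eq:descent}.

\begin{theorem}\label{thm:pl}
Assume \eqref{eq:A}. Suppose that $\cL$ has minimum value $\cL^*$ and that, for some $\mu>0$, $2\mu(\cL-\cL^*)\leqslant\|\nabla\cL\|^2$ on $\R^d$. Then, for all $t\geqslant0$,
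\[
\cL(\theta(t))-\cL^*\leqslant e^{-2\sigma\mu t}\bigl(\cL(\theta(0))-\cL^*\bigr),\qquad
\sigma=\min_{i\in[d]}p_i'(0)=\min_{i\in[d]}\prod_{j:\,\delta_i^j>0}\delta_i^j .
\]
\end{theorem}

\noindent\textbf{Proof.}
By \eqref{eq:pos} and \eqref{eq:descent}, $\frac{d}{dt}\cL(\theta)\leqslant-\sigma\|\nabla\cL(\theta)\|^2\leqslant-2\sigma\mu(\cL(\theta)-\cL^*)$. Hence $e^{2\sigma\mu t}(\cL(\theta(t))-\cL^*)$ is nonincreasing.\qed

\section{Conclusion and Perspectives}

One polynomial per coordinate accounts for the results of \citet{source}. The assumption on the initialization says that its root at zero is simple, its slope at that root gives the exponential rate, and its inverse gives the entropy. The appendix, which is not needed for the proofs above, writes this entropy with a single integral and shows that it is unique up to an affine term.

Proposition~\ref{prop:id} relies on exact conservation of the gaps. With finite step sizes or weight decay the gaps drift, and the polynomial drifts with them. It would be interesting to know whether this drift can be controlled well enough to describe the implicit bias at any depth.

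\appendix
\section{Appendix}

We assume \eqref{eq:A} throughout.

\subsection{The entropy as a single integral}\label{app:formula}

Fix a coordinate and drop the index $i$. Let $h(v)=\prod_{j:\,\delta^j>0}\sqrt{v^2+\delta^j}$. The map $v\mapsto x=v\,h(v)$ is a smooth increasing bijection of $\R$, and $x^2=p(v^2)$. Differentiating gives $dx/dv=p'(v^2)/h(v)$, first for $v\neq0$ and then for all $v$ by continuity. Since $q''(x)=1/p'(v^2)$,
\[
\frac{d}{dv}\,q'(x)=\frac1{h(v)},\qquad\frac{d}{dv}\bigl(xq'(x)-q(x)\bigr)=\frac{x}{h(v)}=v .
\]
Integrating from $v=0$, we obtain
\[
q(x)=x\int_0^v\frac{dz}{h(z)}-\frac{v^2}{2},\qquad\text{where }x=v\,h(v).
\]
Up to an additive constant, this integral is the function $F_i$ of \citet{zhao}.

For $L=2$ we have $p(s)=s(s+\delta)$ with $\delta=|u^1(0)^2-u^2(0)^2|$, so that $(p')^2=\delta^2+4p$. Then \eqref{eq:Q} reads $q''(x)=(\delta^2+4x^2)^{-1/2}$, and we recover the hyperbolic entropy found by \citet{woodworth} and \citet{azulay}:
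\[
q(x)=\frac x2\operatorname{arcsinh}\Bigl(\frac{2x}{\delta}\Bigr)-\frac{\sqrt{\delta^2+4x^2}-\delta}{4}.
\]

\subsection{Uniqueness of the entropy}

The entropy that \citet{source} obtain from \citet{li} does not depend on the loss. The next statement shows that it has the same Bregman divergence as \eqref{eq:Q}, so the constant in \eqref{eq:rate} is the same as theirs.

\begin{proposition}
Fix the initialization. Let $\widetilde\cQ:\R^d\to\R$ be convex and differentiable, and suppose that it satisfies \eqref{eq:mf} for each loss $\cL_z(\theta)=\frac12\|\theta-z\|^2$, $z\in\R^d$. Then $\widetilde\cQ-\cQ$ is affine.
\end{proposition}

\noindent\textbf{Proof.}
For the loss $\cL_z$, the system \eqref{eq:gf} is the gradient flow of a nonnegative polynomial in $u=(u^j)_{j\in[L]}$. Its solution is global, because
\[
\|u(t)-u(0)\|^2\leqslant t\int_0^t\|\dot u(\tau)\|^2\,d\tau\leqslant t\,\cL_z(\theta(0)).
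\]
Theorem~\ref{thm:pl} with $\mu=1$ gives $\theta(t)\to z$. The map $\nabla\widetilde\cQ-\nabla\cQ$ is constant along the trajectory by \eqref{eq:mf}, and it is continuous because differentiable convex functions are $C^1$. It therefore takes the same value at $z$ as at $\theta(0)$. Since $z$ is arbitrary, it is constant on $\R^d$.\qed

\end{document}
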